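# A short proof of consistent community detection in time-varying degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The communities of a dynamic network can be estimated by smoothing its adjacency matrices over time and maximizing a degree-corrected profile likelihood. The main theorem of Li, von Sachs and Pircalabelu (2024) asserts that this estimator is weakly consistent if $n\rho_nTh\to\infty$ and strongly consistent if $n\rho_nTh/\log n\to\infty$. We derive both assertions from a single exponential inequality. The proof is elementary and self-contained, and it needs no Taylor expansion, no population criterion and no preliminary consistency step. The original proof relies on three non-degeneracy conditions that are missing from the printed statement. We make them explicit, and show that the statement is false if any one of them is omitted.

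**Keywords:** Dynamic network, Community detection, Profile likelihood, Poisson deviance, Hellinger distance.

## 1 Introduction

The nodes of a network often fall into groups with similar patterns of connection, and community detection is the task of finding these groups from the edges. Its standard models are the stochastic block model (SBM) of Holland et al. (1983) and the degree-corrected version (DCSBM) of Karrer and Newman (2011). Li et al. (2024) study a DCSBM with $n$ nodes and sparsity $\rho_n$ that evolves over $T$ time points. They pool the snapshots in a window of bandwidth $h$ and maximize the Karrer–Newman profile likelihood. According to their Theorem 2, the pooled degree $n\rho_nTh$ then takes over the role that the average degree has in a static network.

The proofs of strong consistency for profile likelihoods that we know follow the two stages of Bickel and Chen (2009). First, uniform convergence to a population criterion places the estimator near the truth. Second, a local expansion and a finer concentration inequality exclude the remaining candidates. Zhao et al. (2012) carried this scheme over to the DCSBM, Bickel et al. (2015) corrected it, and Li et al. (2024) added the smoothing bias. The scheme is delicate because $x\log x$ is not Lipschitz at zero; see van der Pas and van der Vaart (2018). The recent treatments of Cerqueira and Leonardi (2023) for the SBM and of Arts (2026) for the Poisson DCSBM keep both stages. They assume positive connectivities and maximize only over candidates whose classes have linear size. They also cover the critical regime of logarithmic degrees, which is not our subject.

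Our argument has one stage. We intersect a candidate partition with the true one and count the edges between the resulting cells. Each partition defines a log-linear model for this small table. If the candidate has $m$ errors and fits at least as well as the truth, then the triangle inequality forces the two models to be close in Hellinger distance. But the candidate's model makes certain rows proportional that in truth are not, so the squared distance is at least of order $m\,n\rho_nTh$. Chernoff's bound makes so large a fluctuation unlikely, whether $m$ is $1$ or of order $n$.

Several ingredients are borrowed. The closest precedent is Choi et al. (2012), who obtain weak consistency in the SBM at polylogarithmic degrees from a Chernoff bound on a divergence and a refinement of the candidate partition. The fitted table is that of Karrer and Newman (2011), and its optimality is the classical Pythagorean identity (see Csiszár, 1975). Passing from likelihood to Hellinger distance is standard (van de Geer, 2000). Counting badly approximated rows is familiar from spectral clustering (Lei and Rinaldo, 2015). Zhang and Zhou (2016) and Gao et al. (2018) sum a bound for each candidate over Hamming spheres, for assortative models and criteria with given parameters. What we add is the comparison of the two *fitted* models on their common table, together with a choice of reference table that makes the smoothing bias proportional to $m$.

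In summary, we prove both conclusions of the theorem for the same unconstrained estimator under the same rate conditions, and we obtain an exponential error rate. Boundary time points and zero connectivities are covered. One qualification is unavoidable: under its printed assumptions alone the theorem is false. We prove it under the non-degeneracy conditions on which its original proof relies.

Section 2 defines the model and the estimator. Section 3 states the assumptions and bounds the smoothing bias. Section 4 contains the consistency results, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Time-varying degree-corrected stochastic block models

### 2.1 Dynamic network framework

We observe symmetric binary $n\times n$ matrices $A^1,\dots,A^T$, with self-loops allowed. At time $s$, node $i$ has a label $c_i^s\in\{1,\dots,K\}$ and a degree parameter $\theta_i^s>0$, and

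$$\mathbb E(A^s_{ij})=\tau_{ij}(s/T)=\rho_n\theta_i^s\theta_j^sW^s_{c_i^sc_j^s},\tag{1}$$

where $W^s$ is a symmetric nonnegative $K\times K$ matrix. We take $K\ge2$, since $K=1$ is trivial.

Fix a time point $t$, which may depend on $n$, and write $c=c^t$ and $\theta=\theta^t$. Let $n_a$ be the size of community $a$ at time $t$, and put

$$\kappa_n=\min_a n_a/n,\qquad\theta_{\inf}=\min_i\theta_i,\qquad\theta_{\sup}=\max_i\theta_i .$$

### 2.2 Time-localised profile-likelihood estimation

For $h\in(0,1]$, the window $U=\{s\in\{1,\dots,T\}:|s-t|\le Th\}$ contains $N\ge Th$ time points. Define the pooled network and its degree scale by

$$X=\sum_{s\in U}A^s,\qquad \nu=n\rho_nN\ge n\rho_nTh .$$

For $e\in\{1,\dots,K\}^n$, let $O_{kl}(e)=\sum_{i,j}X_{ij}\mathbf 1_{\{e_i=k,\,e_j=l\}}$ and $O_k(e)=\sum_lO_{kl}(e)$. The estimator $\hat c^t$ is any maximizer, over all $e$, of

$$Q(e)=\sum_{k,l=1}^K\left(O_{kl}(e)\log\frac{O_{kl}(e)}{O_k(e)O_l(e)}-O_{kl}(e)\right).\tag{2}$$

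Throughout, $0/0=0$ and $0\log0=0$. Li et al. (2024) use a positive multiple $\lambda X$ in place of $X$. This turns $Q$ into $\lambda Q-\lambda\log\lambda\sum_{i,j}X_{ij}$, so the maximizers are the same.

Accuracy is measured by the Hamming error rate

$$\iota(e,c)=\min_\pi\frac1n\sum_{i=1}^n\mathbf 1_{\{\pi(e_i)\ne c_i\}},$$

where $\pi$ ranges over the permutations of $\{1,\dots,K\}$.

## 3 Assumptions and the bias of kernel smoothing

The first four assumptions are those of Li et al. (2024), except that the first is weaker than their requirement of three derivatives of order $\rho_n$.

**Assumption 1** (Edge probability functions). *For a constant $L$, we have $|\tau_{ij}(x)-\tau_{ij}(y)|\le L\rho_n|x-y|$ for all $i,j$ and all $x,y\in(0,1]$.*

**Assumption 2** (Errors). *The variables $A^s_{ij}$, for $i\le j$ and $1\le s\le T$, are independent.*

**Assumption 3** (Community structure). *$K$ is known and fixed, and no community is ever empty.*

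**Assumption 4** (Identifiability of parameters). *At every time point the degree parameters average to one within each community. Moreover, $\theta_{\sup}=O(1)$.*

Their Assumption 5 asks only that the columns of $W^t$ be distinct. We replace it as follows, calling two vectors proportional if they are linearly dependent.

**Assumption 5′** (Detectability of community structures).

*(i) No two columns of $W^t$ are proportional. If $W^t$ depends on $n$, it stays in a compact set of such matrices.*

*(ii) $\kappa_n$ is bounded away from zero.*

*(iii) $\theta_{\inf}$ is bounded away from zero.*

**Remark 1.** All three conditions enter the original proof. The proof of Lemma 2 in Li et al. (2024) needs the matrix with entries $W^t_{ab}/(S_aS_b)$, where $S_a=\sum_bn_bW^t_{ab}$, to have distinct columns. For a given $W^t$ this is equivalent to (i). The same proof invokes regularity conditions of Zhao et al. (2012) that are formulated for fixed community proportions, which corresponds to (ii). Condition (iii) is adopted in Remark 7 of their appendix. That remark also bounds the entries of $W^t$ away from zero, which we do not need.

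None of the three conditions can simply be deleted.

**Proposition 1** (Need for Assumption 5′). *For each of (i)–(iii) there is a class of models in which no estimator is weakly consistent, although Assumptions 1–4 and the other two conditions hold, $W^t$ has positive entries and distinct columns, $\rho_n,h\to0$, $T\to\infty$ and $n\rho_nTh/\log n\to\infty$.*

The dynamics of the network enter our argument only through the next lemma.

**Lemma 1** (Relative bias of smoothing). *Let Assumptions 1, 3, 4 and 5′ hold, and let $h\to0$. For large $n$ there are a symmetric nonnegative matrix $\bar W=W^t+O(h)$ and a number $0\le\eta=O(h)$ such that*

$$\left|\frac{\mathbb E(X_{ij})}{N\rho_n\theta_i\theta_j}-\bar W_{c_ic_j}\right|\le\eta\,\bar W_{c_ic_j}\qquad\text{for all }i,j.\tag{3}$$

Both results are proved in Appendix A. We write $\bar W_{\max}$ for the largest entry of $\bar W$.

## 4 Consistency of the kernel smoothed estimator

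Fix a deterministic candidate $e$, and let $m=n\,\iota(e,c)$. A *cell* is a nonempty set of the form $\{i:c_i=a,\ e_i=k\}$. There are at most $K^2$ cells, and each cell $u$ has a true label $c_u$ and a candidate label $e_u$. For cells $u$ and $v$, put

$$Y_{uv}=\sum_{i\in u,\,j\in v}X_{ij},\qquad\mu_{uv}=\mathbb E(Y_{uv}),\qquad w_u=\sum_{i\in u}\theta_i .$$

For $g\in\{c,e\}$, a *$g$-table* is an array of the form $M_{uv}=\alpha_u\alpha_v\beta_{g_ug_v}$, with $\alpha$ nonnegative and $\beta$ symmetric and nonnegative. In particular, every symmetric nonnegative $K\times K$ matrix $B$ gives a $c$-table

$$M(B)_{uv}=N\rho_nw_uw_vB_{c_uc_v}.$$

For $y,p\ge0$, let $D(y,p)=y\log(y/p)-y+p\in[0,\infty]$, which is half the Poisson deviance. For arrays, $D$ is summed over all entries. Square roots of arrays are taken entrywise, and $\|\cdot\|^2$ is the sum of the squared entries.

The first step shows that a successful candidate brings the two families of tables close together.

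**Lemma 2** (Basic inequality). *If $Q(e)\ge Q(c)$, there is an $e$-table $\hat M$ such that every $c$-table $M$ satisfies*

$$\big\|\sqrt M-\sqrt{\hat M}\big\|^2\le4D(Y,M).$$

The second step gives a bound in the opposite direction. We measure how far the rows of $B$ are from being proportional by

$$\Delta(B)=\min_{a\ne a'}\ \min_{0\le x\le1}\left\{\sum_{b=1}^K\frac{n_b}{n}\Big(x\sqrt{B_{ab}}-(1-x)\sqrt{B_{a'b}}\Big)^2\right\}^{1/2}.$$

The definition and the triangle inequality give

$$\Delta(B)^2\le\max_{a,b}B_{ab},\qquad|\Delta(B)-\Delta(B')|\le\max_{a,b}\Big|\sqrt{B_{ab}}-\sqrt{B'_{ab}}\Big|.\tag{4}$$

**Lemma 3** (Separation). *Under Assumptions 3 and 4, every symmetric nonnegative $B$ and every $e$-table $\hat M$ satisfy*

$$\big\|\sqrt{M(B)}-\sqrt{\hat M}\big\|^2\ge\kappa_n\theta_{\inf}\Delta(B)^2\,\nu m .$$

It remains to choose $B$. The obvious choice $\bar W$ can leave a bias of order $\eta^2\nu n$, which is too large when $m$ is small. We instead match the mean exactly between the largest cells of the true communities, so that only $m$ nodes can cause a bias.

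**Lemma 4** (Bias and noise). *Let Assumptions 2–4 hold, and let (3) hold with $\eta\le1/2$.*

*(a) There is a symmetric nonnegative $B$ with $\Delta(B)\ge\Delta(\bar W)-\eta\bar W_{\max}^{1/2}$ such that, almost surely,*

$$D(Y,M(B))\le2D(Y,\mu)+16\eta^2\bar W_{\max}\theta_{\sup}\,\nu m .$$

*(b) For every $x>0$, we have $\mathbb P(D(Y,\mu)\ge x)\le2K^4\exp\{-x/(2K^4)\}$.*

Chaining Lemmas 2–4 and summing over the candidates gives a bound for finite $n$.

**Proposition 2** (Finite-sample error bound). *Let Assumptions 2–4 and (3) hold. Suppose that $\gamma=\kappa_n\theta_{\inf}\Delta(\bar W)^2$ is positive and that*

$$512\,\eta^2\bar W_{\max}\theta_{\sup}\le\gamma.\tag{5}$$

*Then, with $\epsilon=\exp\{-\gamma\nu/(256K^4)\}$,*

$$\mathbb P\big(\iota(\hat c^t,c^t)\ge\epsilon\big)\le12K^5\epsilon .$$

**Theorem 1** (Consistency of community detection). *Let Assumptions 1–4 and 5′ hold, and let $h\to0$. There is a constant $C>0$ such that, for all large $n$,*

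$$\mathbb P\big(\iota(\hat c^t,c^t)\ge\epsilon_n\big)\le12K^5\epsilon_n,\qquad\text{where }\epsilon_n=\exp(-Cn\rho_nTh).\tag{6}$$

*In particular:*

*(a) if $n\rho_nTh\to\infty$, then $\mathbb P(\iota(\hat c^t,c^t)<\delta)\to1$ for every $\delta>0$;*

*(b) if $n\rho_nTh/\log n\to\infty$, then $\mathbb P(\iota(\hat c^t,c^t)=0)\to1$.*

The results of this section are proved in Appendix B.

**Remark 2.** Proposition 2 does not use Assumption 5′, so it also applies to unbalanced communities. Suppose that $W^t$ is a fixed positive matrix and that (i) and (iii) hold. The first paragraph of the proof of Lemma 1 gives (3) with $\bar W=W^t$ and $\eta=O(h)$, and $\gamma$ is at least a constant times $\kappa_n^2$. Theorem 1 therefore remains valid when $\kappa_n\to0$, provided that $h=o(\kappa_n)$ and $n\rho_nTh$ is replaced by $\kappa_n^2n\rho_nTh$.

## 5 Conclusion and discussion

Weak and strong consistency of the time-localised profile likelihood are the cases $\epsilon_n\to0$ and $\epsilon_n\le1/n$ of one inequality. Because the criterion is never differentiated, small or empty candidate classes and vanishing edge counts need no separate analysis. The only concentration result used is Chernoff's bound for a single sum. Taking $N=1$ and $\eta=0$ in Proposition 2 gives the same short proof for the static DCSBM.

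We have not optimized the constants. In particular, the argument does not identify the threshold for exact recovery when $n\rho_nTh$ is a constant multiple of $\log n$.

## Appendix

### A Proofs of results in Section 3

**Proof of Proposition 1.** Let $n$ be a large multiple of 8, and take $\rho_n=n^{-1/2}$, $T=\lceil n^{1/4}\rceil$ and $h=n^{-1/8}$. Then $n\rho_nTh\ge n^{5/8}$ and $\rho_nT\to0$. All parameters below are constant in time.

*Without (i).* Let $K=2$ and $\tau_{ij}=\rho_nx_ix_j$, where $x_i=1$ for half of the nodes and $x_i=2$ for the others. Any labelling whose classes have distinct means $\bar x_1,\bar x_2$ represents this law, with $\theta_i=x_i/\bar x_{c_i}$ and $W_{ab}=\bar x_a\bar x_b$. One such labelling is $c_i=x_i$. Another, $c'$, results from moving $n/8$ nodes of each class to the other class, and has means $5/4$ and $7/4$. Since $\iota(c,c')=1/4$, no estimate has error less than $1/8$ for both.

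*Without (ii).* Let $K=3$, $\theta_i=1$ and

$$W=\begin{pmatrix}1&1&1\\1&1&2\\1&2&1\end{pmatrix}.$$

Set $c_n=3$, and draw the other labels independently and uniformly from $\{1,2\}$. For $i<n$, the label $c_i$ affects only the edges between $i$ and $n$, so the labels remain independent given the data. The expected number of nodes ever joined to node $n$ is at most $2n\rho_nT=o(n)$. Every other node $i<n$ has posterior odds $\{(1-\rho_n)/(1-2\rho_n)\}^T\to1$.

Fix an estimator and a permutation of its labels. Given the data, the number of errors is a sum of independent indicators whose mean is at least $(1/2-o_P(1))n$. Chebyshev's inequality and a union bound over the six permutations give $\mathbb P(\iota<1/4)\to0$. All three communities are nonempty with probability tending to one. By averaging, the same limit therefore holds along some deterministic sequence of admissible labellings.

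*Without (iii).* Take two communities of equal size, with $W_{11}=W_{22}=2$ and $W_{12}=1$. In each community let half of the nodes have $\theta_i=n^{-2}$, and the others $\theta_i=2-n^{-2}$. Obtain $c'$ by switching the labels of all nodes of the first kind, so that $\iota(c,c')=1/2$. Under either labelling, these nodes are isolated at all times with probability $1-O(\rho_nT)$. The edges among the other nodes have the same law under both labellings. The total variation distance between the two models thus tends to zero, and no estimator is weakly consistent for both. □

**Proof of Lemma 1.** Put $P^s_{ij}=\tau_{ij}(s/T)/\rho_n$, so that $|P^s_{ij}-P^t_{ij}|\le Lh$ for $s\in U$. If the entries of $W^t$ are at least a constant $w_0>0$, as in Li et al. (2024), then (3) holds with $\bar W=W^t$ and $\eta=Lh/(\theta_{\inf}^2w_0)$.

The rest of the proof serves only to admit vanishing entries. All bounds are uniform over the nodes and over $s\in U$. If $c_i\ne c_{i'}$, then by Assumptions 3 and 5′, rows $i$ and $i'$ of $P^t$ contain a $2\times2$ minor that is bounded away from zero. The entries of $P^t$ are bounded, so the same minor of $P^s$ differs from it by $O(h)$ and is nonzero for large $n$. Nodes of one community have proportional rows, and hence $c_i^s\ne c_{i'}^s$. The partition at time $s$ thus refines the partition at time $t$. Both have $K$ classes, so after relabelling $c^s=c$.

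By Assumption 4, $W^s_{ab}$ is the average of $P^s$ over the block $(a,b)$, which gives $W^s=W^t+O(h)$. Likewise, $\theta_i^s$ is the $i$th row sum of $P^s$ divided by the average row sum in the community of $i$. By Assumption 5′ the row sums of $P^t$ are at least a constant times $n$, and those of $P^s$ differ from them by at most $Lhn$. Thus $\theta_i^s=\theta_i(1+O(h))$. Summing (1) over $s\in U$ gives (3) with $\bar W=N^{-1}\sum_{s\in U}W^s$. □

### B Proofs of results in Section 4

**Proof of Lemma 2.** Let $Y_{u+}=\sum_vY_{uv}$. For $g\in\{c,e\}$, define the $g$-table

$$\hat M^g_{uv}=Y_{u+}Y_{v+}\,\frac{O_{g_ug_v}(g)}{O_{g_u}(g)\,O_{g_v}(g)} .$$

Direct summation shows that $\hat M^g$ and $Y$ have the same row sums, and the same sum over each block $\{(u,v):g_u=k,\ g_v=l\}$. Substituting into $D$ gives

$$D(Y,\hat M^g)=\sum_{u,v}(Y_{uv}\log Y_{uv}-Y_{uv})-2\sum_uY_{u+}\log Y_{u+}-Q(g).$$

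Only the last term depends on $g$. Hence $Q(e)\ge Q(c)$ implies $D(Y,\hat M^e)\le D(Y,\hat M^c)$.

For any $c$-table $M$, we have $\log M_{uv}=\log\alpha_u+\log\alpha_v+\log\beta_{c_uc_v}$. The equality of the row and block sums therefore gives $\sum Y_{uv}\log M_{uv}=\sum\hat M^c_{uv}\log M_{uv}$, where both sides may be $-\infty$. Applying this to $M$ and to $\hat M^c$ itself yields

$$D(Y,M)=D(Y,\hat M^c)+D(\hat M^c,M)\ge D(Y,\hat M^c)\ge D(Y,\hat M^e).$$

Finally, the inequality $\log x\le x-1$ at $x=\sqrt{p/y}$ gives $D(y,p)\ge(\sqrt y-\sqrt p)^2$, which is also clear when $yp=0$. So $\sqrt M$ and $\sqrt{\hat M^e}$ both lie within distance $D(Y,M)^{1/2}$ of $\sqrt Y$. The triangle inequality proves the lemma with $\hat M=\hat M^e$. □

**Proof of Lemma 3.** Row $u$ of $\sqrt{M(B)}$ equals $\sqrt{\nu w_u}\,p_{c_u}$, where $p_a$ is the vector with entries $p_a(v)=(w_vB_{ac_v}/n)^{1/2}$. Write row $u$ of $\sqrt{\hat M}$ as $\sqrt{\nu w_u}\,z_u$. Then

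$$\big\|\sqrt{M(B)}-\sqrt{\hat M}\big\|^2=\nu\sum_uw_u\|p_{c_u}-z_u\|^2.\tag{B.1}$$

Call a cell $u$ *good* if $\|p_{c_u}-z_u\|<\Delta(B)$, and *bad* otherwise.

Suppose that $u\ne u'$ and $e_u=e_{u'}$, so that $c_u\ne c_{u'}$. Since $\hat M$ is an $e$-table, $z_u$ and $z_{u'}$ are nonnegative multiples of one vector. Hence $xz_u=(1-x)z_{u'}$ for some $x\in[0,1]$. Using $\sum_{v:c_v=b}w_v=n_b$ in the first step, we obtain

$$\Delta(B)\le\|xp_{c_u}-(1-x)p_{c_{u'}}\|\le x\|p_{c_u}-z_u\|+(1-x)\|p_{c_{u'}}-z_{u'}\|.$$

Thus each class of $e$ contains at most one good cell.

If some true community contains no good cell, then the bad cells contain at least $\kappa_nn\ge\kappa_nm$ nodes. Otherwise there are exactly $K$ good cells, one in each true community and one in each class of $e$. They define a permutation under which all their nodes are correctly labelled, so the bad cells contain at least $m$ nodes. In both cases the weights $w_u$ of the bad cells sum to at least $\theta_{\inf}\kappa_nm$, and (B.1) gives the result. □

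**Proof of Lemma 4.** (a) In each true community $a$, choose a cell $u(a)$ with the most nodes. Under an optimal permutation, the correctly labelled nodes of a community lie in a single cell. Hence at most $m$ nodes lie outside the chosen cells. Set

$$r_{uv}=\frac{\mu_{uv}}{N\rho_nw_uw_v},\qquad B_{ab}=r_{u(a)u(b)},\qquad M=M(B).$$

Averaging (3) with weights $\theta_i\theta_j$ gives $|r_{uv}-\bar W_{c_uc_v}|\le\eta\bar W_{c_uc_v}$. In particular $|B_{ab}^{1/2}-\bar W_{ab}^{1/2}|\le\eta\bar W_{\max}^{1/2}$, and the bound on $\Delta(B)$ follows from (4).

Entries with $\bar W_{c_uc_v}=0$ have $Y_{uv}=\mu_{uv}=M_{uv}=0$ almost surely, and can be ignored. To the other entries we apply the identity

$$D(y,q)+D(y,p^2/q)=2D(y,p)+\frac{(p-q)^2}{q},\qquad y\ge0,\quad p,q>0,$$

with $(y,p,q)=(Y_{uv},\mu_{uv},M_{uv})$. Since $D\ge0$, this gives

$$D(Y,M)\le2D(Y,\mu)+N\rho_n\sum_{u,v}w_uw_v\,\frac{(r_{uv}-B_{c_uc_v})^2}{B_{c_uc_v}} .$$

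The fraction vanishes when both cells are chosen. Otherwise it is at most $4\eta^2\bar W_{\max}/(1-\eta)\le8\eta^2\bar W_{\max}$. As $\sum_vw_v=n$, the products $w_uw_v$ of the latter pairs sum to at most $2n\theta_{\sup}m$. This proves (a).

(b) Fix $u,v$ with $\mu_{uv}>0$. Each $A^s_{ij}$ with $i\le j$ occurs at most twice in $Y_{uv}$. So $Z=Y_{uv}/2$ is a sum of independent $[0,1]$-valued variables, with mean $p=\mu_{uv}/2$. By convexity, $\mathbb E\exp(\lambda Z)\le\exp\{p(\exp(\lambda)-1)\}$ for all real $\lambda$. Markov's inequality with $\lambda=\log(z/p)$ gives Chernoff's bounds

$$\mathbb P(Z\ge z)\le\exp\{-D(z,p)\}\quad(z\ge p),\qquad\mathbb P(Z\le z)\le\exp\{-D(z,p)\}\quad(0\le z\le p),$$

where $z=0$ is obtained as a limit. The function $D(\cdot,p)$ is continuous, and monotone on each side of $p$. Therefore $\mathbb P(D(Z,p)\ge y)\le2\exp(-y)$ for $y>0$. Since $D(Y_{uv},\mu_{uv})=2D(Z,p)$, a union bound over the at most $K^4$ entries proves (b). □

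**Proof of Proposition 2.** By (4) and (5), $\eta^2\bar W_{\max}\le\Delta(\bar W)^2/512\le\bar W_{\max}/512$. Thus Lemma 4 applies, and its matrix $B$ satisfies $\Delta(B)\ge\Delta(\bar W)/2$.

Fix $e$ with $m=n\,\iota(e,c)\ge1$. On the event $Q(e)\ge Q(c)$, Lemmas 3, 2 and 4(a), together with (5), give almost surely

$$\frac{\gamma\nu m}{4}\le\big\|\sqrt{M(B)}-\sqrt{\hat M}\big\|^2\le4D(Y,M(B))\le8D(Y,\mu)+\frac{\gamma\nu m}{8}.$$

Hence $D(Y,\mu)\ge\gamma\nu m/64$ on this event, and Lemma 4(b) yields

$$\mathbb P\big(Q(e)\ge Q(c)\big)\le2K^4\epsilon^{2m}.\tag{B.2}$$

The criterion $Q$ is invariant under permutations of the labels. Up to such permutations, at most $\binom nmK^m\le(3Kn/m)^m$ candidates have $m$ errors. For $m\ge n\epsilon$ this number is at most $(3K/\epsilon)^m$. Since $Q(\hat c^t)\ge Q(c)$, (B.2) gives

$$\mathbb P\big(\iota(\hat c^t,c)\ge\epsilon\big)\le2K^4\sum_{m\ge1}(3K\epsilon)^m\le12K^5\epsilon$$

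when $3K\epsilon\le1/2$. Otherwise $12K^5\epsilon>1$, and there is nothing to prove. □

**Proof of Theorem 1.** We have

$$\Delta(W^t)^2\ge\kappa_n\min_{a\ne a'}\ \min_{0\le x\le1}\sum_b\Big(x\sqrt{W^t_{ab}}-(1-x)\sqrt{W^t_{a'b}}\Big)^2 .$$

The minimum is continuous in $W^t$ and vanishes only if two columns are proportional. By Assumption 5′, $\Delta(W^t)$ is therefore bounded away from zero.

Take $\bar W$ and $\eta$ from Lemma 1. By (4), $\Delta(\bar W)\ge\Delta(W^t)-O(\sqrt h)$, so $\gamma$ exceeds a constant $\gamma_0>0$ for large $n$. The left-hand side of (5) is $O(h^2)$, so Proposition 2 applies for large $n$. With $C=\gamma_0/(256K^4)$ we have $\epsilon\le\epsilon_n$, which proves (6).

If $n\rho_nTh\to\infty$, then $\epsilon_n\to0$, and (a) follows. If $n\rho_nTh/\log n\to\infty$, then eventually $\epsilon_n\le1/n$. Since $n\,\iota(\hat c^t,c^t)$ is an integer, $\iota(\hat c^t,c^t)<\epsilon_n$ then forces $\iota(\hat c^t,c^t)=0$, and (b) follows. □
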